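# Tight Lower Bounds for Data Broadcast on Several Channels, and the Value of One More Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the data broadcast problem, messages of different lengths are scheduled forever, without preemption, on $C$ identical channels. The goal is to minimize the mean response time plus the broadcast cost. Kenyon and Schabanel gave a lower bound that is tight within a factor 3 on one channel. They also observed that on several channels the classical bound can be arbitrarily bad, and that one extra channel can reduce the optimum by an arbitrary factor.

We give an explicit lower bound that is tight within an absolute (though large) constant for every number of channels. We deduce that channels have diminishing returns: $\mathrm{OPT}_C^2=O(\mathrm{OPT}_{C-1}\mathrm{OPT}_{C+1})$. We also characterize, up to factors depending only on $n$, the possible gaps of the classical bound on $2,3,\dots,n$ channels. An example shows that no constant factor is achievable when two channels run independent stationary schedules. Finally, on one channel, the factor 3 for the Kenyon–Schabanel bound can be improved to 2 and no further.

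## 1 Introduction

### 1.1 Motivation

A broadcast server repeats a set of messages, and each client listens until the message it wants begins. To dimension such a system, one needs to know what an additional channel would bring. When all messages have the same length, bandwidth is the only issue, and the optimal cost changes by at most a constant factor.

With unequal lengths, *blocking* also matters: while every channel carries a long message, no request is served. On one channel, a message of length $\ell$ delays everybody by about $\ell$. On several channels, the harm it does depends on how well the other channels cope in the meantime, and these face the same problem among themselves. This paper determines the outcome of that recursion up to a constant factor.

### 1.2 Problem definition

We use the model of Kenyon and Schabanel [4]. Message $M_i$, for $1\le i\le m$, has a length $\ell_i>0$, a popularity $p_i>0$ and a broadcast cost $c_i\ge0$, with $\sum_ip_i=1$. A schedule places broadcasts on $C$ channels in continuous time. Broadcasts on the same channel may not overlap, and none may be interrupted. A channel may be idle, and several channels may carry the same message.

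Let $\mathrm{wait}_i(t)$ be the time from date $t$ to the next start of $M_i$ on any channel. The *cost* of a schedule is the long-run average of $\sum_ip_i\mathrm{wait}_i(t)$ plus the long-run broadcast cost per unit of time, both taken as upper limits. Its infimum is denoted by $\mathrm{OPT}_C$.

### 1.3 Background

The classical lower bound comes from Ammar and Wong [2] and Bar-Noy, Bhatia, Naor and Schieber [3]. In terms of the broadcast frequencies $f_i$, its form for arbitrary lengths [4, Lemma 5] is
$$\mathrm{OPT}_C\ \ge\ \mathrm{LB}_0(C)=\min\Big\{\sum_i\Big(\frac{p_i}{2f_i}+c_if_i\Big)\ :\ \sum_i\ell_if_i\le C\Big\}.$$
For unit lengths it leads to constant-factor approximations [3]. Kenyon, Schabanel and Young [5] gave an approximation scheme for unit lengths, bounded costs and a bounded number of channels. Schabanel [7] studied the preemptive problem.

For arbitrary lengths, [4] exhibits instances with $\mathrm{LB}_0(C)=\Theta(1)$, $\mathrm{OPT}_C=\Theta(L^{1/2^C})$ and $\mathrm{OPT}_{C+1}=\Theta(1)$, where $L\to\infty$. On one channel it repairs the bound with a blocking term. For $0<\alpha<1$,
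$$\mathrm{OPT}_1\ \ge\ \mathrm{LB}_\alpha=\min\Big\{\sum_i\Big((1-\alpha)\frac{p_i}{2f_i}+\alpha\frac{\ell_i^2f_i}{2}+c_if_i\Big)\ :\ \sum_i\ell_if_i\le 1\Big\},$$
and a memoryless randomized schedule shows that $\mathrm{OPT}_1\le3\,\mathrm{LB}_{1/3}$. The extension to several channels is left there as future work.

Vaidya and Hameed [8] proposed heuristics based on fair queueing. Closely related single-server problems are now studied under the name *age of information*, with both randomized [6] and cyclic [1] schedules. We know of no published lower bound that is tight within a constant for arbitrary lengths, even on two channels.

### 1.4 The results

Our main result is an explicit convex program whose value $\Lambda_C$ satisfies
$$\Lambda_C/224\ \le\ \mathrm{OPT}_C\ \le\ 800\,\Lambda_C$$
for all instances and all $C$. We have not optimized these constants. The ideas of charging a broadcast for the blocking it causes, and of rounding by memoryless sampling, come from [4]. What is new is the recursion that computes the charge, and the rule that coordinates the channels. Coordination cannot be avoided: with three messages and two channels, independent stationary schedules lose an unbounded factor.

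We then describe how the optimum depends on $C$. Up to an absolute constant, the factor gained by adding a channel never exceeds the factor gained by adding the previous one. Further, let
$$\lambda=\mathrm{LB}_0(1),\qquad g_C=\max(1,\mathrm{OPT}_C/\lambda).$$
Since $\lambda/C\le\mathrm{LB}_0(C)\le\lambda$, the gap $\mathrm{OPT}_C/\mathrm{LB}_0(C)$ lies between $g_C$ and $Cg_C$. We prove that every instance satisfies
$$g_{C+1}=O\big(\sqrt{g_C}\big)\qquad\text{and}\qquad g_C=O\big(g_1^{1/(2^C-1)}\big).$$
So the repeated square roots in the example of [4] reflect a general law, and the second channel does better still, since it takes a cube root. Conversely, every sequence $g_2,\dots,g_n\ge1$ with $g_{C+1}\le\sqrt{g_C}$ occurs, up to factors depending only on $n$. The exponent $1/(2^C-1)$ is also optimal.

Lastly, on one channel we compute the worst-case ratio $\mathrm{OPT}_1/\mathrm{LB}_\alpha$ exactly for every $\alpha$. Its least value is 2.

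### 1.5 Organization of the paper

Section 2 defines $\Lambda_C$, and Section 3 proves the lower bound. Section 4 gives the matching algorithm and the example against independent channels. Section 5 studies the dependence on $C$. The Appendix treats the single channel.

## 2 Definitions and Notations

We write $a\lesssim b$ if $a\le Kb$ for an absolute constant $K$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

**The waiting area.** Fix a schedule and a bounded open interval $I$. The starts of $M_i$ cut $I$ into pieces. Let $D_i(I)$ be the sum of the squares of their lengths, and let $D(I)=\sum_ip_iD_i(I)$. Equivalently,
$$D(I)=2\int_I\sum_ip_i\min\big(\mathrm{wait}_i(t),\ \sup I-t\big)\,dt.\tag{1}$$
Hence $\sum_jD(I_j)\le D(I)$ for disjoint subintervals $I_j$ of $I$. If $M_i$ starts $n_i$ times in $I$, convexity gives
$$D(I)\ge\sum_i\frac{p_i|I|^2}{n_i+1}.\tag{2}$$

**The tolls.** Define functions $F_0,F_1,\dots$ on $[0,\infty]$ by $F_0(s)=s$ and
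$$F_{k+1}(s)=\min\Big\{\frac{F_k(s)}4,\ \sum_ip_i\min(s,\sigma_{i,k})\Big\},\qquad\text{where }\ \sigma_{i,k}=\sqrt{\frac{\ell_iF_k(\ell_i)}{p_i}}.$$

Informally, $F_k(s)$ is the delay due to blocking in a window of length $s$ during which only $k$ channels are available. With $k+1$ channels, a broadcast of $M_i$ opens such a window, at a price $\ell_iF_k(\ell_i)$. At this price one wants to send $M_i$ about every $\sigma_{i,k}$ units of time, or not at all if $s<\sigma_{i,k}$. The term $F_k/4$ forces geometric decay, which will keep our constants independent of $C$.

By induction, each $F_k$ is concave, non-decreasing, zero at $0$ and positive elsewhere. Thus
$$F_k(\theta s)\ge\theta F_k(s)\quad(0\le\theta\le1),\qquad F_{k-j}(s)\ge4^jF_k(s)\quad(0\le j\le k).\tag{3}$$
The values $F_k(\ell_i)$ for $k<C$ are obtained with $O(Cm^2)$ arithmetic operations and square roots.

**The program.** Our bound is the value of the following convex program.
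$$\Lambda_C\ \left\{\begin{array}{l}\displaystyle\min_{x\ge0}\ \sum_i\Big(\frac{p_i}{f_i}+c_if_i\Big)+\max_{1\le r\le C}\ \sum_ix_{i,r}\,\ell_i\,F_{C-r}(\ell_i)\\[3mm] \displaystyle\text{subject to }\ f_i=\sum_{r=1}^Cx_{i,r}\ \text{ for all }i,\qquad\sum_ix_{i,r}\ell_i\le1\ \text{ for all }r.\end{array}\right.$$
We call the maximum in the objective the *toll* of $x$. We also use the nested radical
$$N_C=\sum_i\sqrt{p_i\ell_iF_{C-1}(\ell_i)}=\sum_ip_i\sigma_{i,C-1}.$$

**Lemma 1 (Closed form)** $\ F_C(\infty)\le N_C\le\Lambda_C\le2\lambda+2N_C$.

**Proof.** The first inequality holds by definition.

Let $x$ be feasible with toll $b$, and let $a=\sum_ip_i/f_i$. By (3),
$$\sum_if_i\ell_iF_{C-1}(\ell_i)\le\sum_r4^{1-r}b\le4b/3.$$
The Cauchy–Schwarz inequality gives $N_C\le\sqrt{4ab/3}\le a+b$.

For the last inequality, let $f^*$ attain $\lambda$. Take $x_{i,1}=\min(f_i^*,1/\sigma_{i,C-1})$ and $x_{i,r}=0$ for $r>1$. The first sum of the objective is at most $2\lambda+N_C$, and the toll is at most $N_C$. □

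## 3 Technical results

### 3.1 Reduction

To bound $\mathrm{OPT}_C$ from above, it suffices to analyze a random schedule in expectation. Let $B(T)$ be the total cost of the broadcasts that start before date $T$.

**Lemma 2 (Random schedules)** *If a random schedule on $C$ channels satisfies $E[D((0,T))/2+B(T)]\le(a+o(1))T$ as $T\to\infty$, then $\mathrm{OPT}_C\le a$.*

**Proof.** For each $T$, choose an outcome that is no worse than the expectation. Keep the broadcasts that start before $T$. They are over by date $T+\mathcal L$, where $\mathcal L=\sum_i\ell_i$. Then send every message once, and repeat the whole with period $T+2\mathcal L$.

Since $D((0,T))=O(T)$, every piece has length $O(\sqrt T)$. The intervals between starts of $M_i$ in one period are its pieces, apart from additions of length $O(1)$ at the two ends. The sum of their squares is therefore $D_i((0,T))+O(\sqrt T)$. So the periodic schedule costs at most $a+o(1)$. □

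### 3.2 Lower bounds

Broadcasts on different channels may overlap in any way. We first extract a nested structure from them.

Inside each broadcast, of length $\ell$, fix an open dyadic interval of length at least $\ell/4$, called its *core*. Two cores are nested or disjoint. Given a finite set $\mathcal B$ of broadcasts, order it by non-increasing length of cores. The *rank* of a member is 1 plus the number of earlier members whose core contains its core. Then:

- members of equal rank have disjoint cores;
- throughout the core of a member of rank $r$, there are $r$ members of $\mathcal B$ in progress, and nothing starts on their $r$ channels.

**Lemma 3 (Windows)** *Suppose that the broadcasts starting in an open interval $I$ use at most $k$ channels.*

*(a) Let $\mathcal B$ be a set of broadcasts that start in $I$ and end by $\sup I$. Then all ranks are at most $k$, and the lengths of the members of any given rank $r$ satisfy*
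$$\sum\ell\le4|I|\qquad\text{and}\qquad\sum\ell\,F_{k-r}(\ell)\le3072\,D(I).$$

*(b) We have $|I|\,F_k(|I|)\le192\,D(I)$.*

**Proof.** We use induction on $k$. For $k=0$, part (a) is vacuous and $D(I)=|I|^2$. Let $k\ge1$.

(a) The bound on ranks and the first inequality follow from the two properties above. Let $J\subseteq I$ be the core of a member of rank $r$ and length $\ell$. The broadcasts starting in $J$ use at most $k-r$ channels. By induction and (3),
$$\ell F_{k-r}(\ell)\le16\,|J|F_{k-r}(|J|)\le3072\,D(J).$$
It remains to sum over the disjoint cores of rank $r$.

(b) Write $s=|I|$ and $D=D(I)$. Suppose first that some broadcast starts in the first half of $I$ and ends after $I$. Then the starts in the second half use at most $k-1$ channels, so
$$192\,D\ge\tfrac s2F_{k-1}(\tfrac s2)\ge\tfrac s4F_{k-1}(s)\ge sF_k(s).$$

Otherwise, apply (a) to all the broadcasts starting in the first half, and let $n_i$ of them be broadcasts of $M_i$. By (3), and by (2) applied to the first half,
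$$\sum_in_i\ell_iF_{k-1}(\ell_i)\le3072\,D\sum_{r\ge1}4^{1-r}=4096\,D,\qquad\sum_i\frac{p_is^2}{n_i+1}\le4D.$$
The definition of $F_k$ and the Cauchy–Schwarz inequality now give
$$sF_k(s)\le\sum_{n_i=0}p_is^2+\sum_{n_i\ge1}\sqrt{\frac{p_is^2}{n_i}\cdot n_i\ell_iF_{k-1}(\ell_i)}\le4D+\sqrt{8D\cdot4096D}\le192\,D.\qquad\square$$

The constant from the induction hypothesis appears under a square root. This is why the losses do not accumulate with $k$.

**Theorem 4 (Lower bound)** *For every instance and every $C$, $\ \mathrm{OPT}_C\ge\Lambda_C/224$.*

**Proof.** Take a schedule of finite cost, and let $D=D((0,T))$. Let $\mathcal B$ consist of the broadcasts that start in $(0,T)$ and end by $T$. At most $C$ broadcasts starting in $(0,T)$ are left out. Let $n_{i,r}$ count the broadcasts of $M_i$ of rank $r$, and put $x_{i,r}=n_{i,r}/(64T)$.

By Lemma 3(a), $x$ satisfies the constraints and has toll at most $48D/T$. As $D=O(T)$, inequality (2) shows that each $\sum_rn_{i,r}$ tends to infinity with $T$. It then gives $\sum_ip_i/f_i\le(64+o(1))D/T$. Finally, $\sum_ic_if_i\le B(T)/T$. Hence
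$$\Lambda_C\le(112+o(1))\,D/T+B(T)/T.$$
By (1), $\limsup D/T$ is at most twice the average response time. □

## 4 A constant factor approximation on any number of channels

### 4.1 The algorithm

**Theorem 5** *From any feasible point of $\Lambda_C$ of value $V$, the algorithm below produces a random schedule on $C$ channels whose expected response time is at most $790V$ at every date, and whose expected broadcast cost is at most $V/8$ per unit of time.*

With Lemma 2 and Theorem 4, this shows that the bound is tight.

**Corollary 6** $\ \Lambda_C/224\le\mathrm{OPT}_C\le800\,\Lambda_C$.

**Proof of Theorem 5. Design of the algorithm.** Call $M_i$ *light* on channel $r$ if $F_{C-r}(\ell_i)\le2V$, and *heavy* otherwise. By (3), $M_i$ is light exactly on channels $1,\dots,d_i$, for some $0\le d_i\le C$.

A message is spread over the channels where it is light. It uses any other channel $r$ only as a backup, when channels $1,\dots,r-1$ are all going to remain busy for a long time.

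**Description of the algorithm.** Let $R_r(t)$ be the remaining length of the broadcast in progress on channel $r$ at date $t$, or $0$ if the channel is idle. Put $\rho_r(t)=\min(R_1(t),\dots,R_r(t))$ and $\rho_0(t)=\infty$.

1. Define rates $a_{i,r}$ and thresholds $\theta_{i,r}$ as follows:
$$\begin{array}{lll}M_i\text{ light on }r:&a_{i,r}=\dfrac{r f_i}{16\,d_i^2},&\theta_{i,r}=0;\\[3mm] M_i\text{ heavy on }r:&a_{i,r}=\dfrac1{16}\min\Big(\dfrac{f_i}{2^r},\dfrac1{\sigma_{i,C-r}}\Big),&\theta_{i,r}=\sigma_{i,C-r}+\ell_i.\end{array}$$
2. Give each pair $(i,r)$ an independent Poisson clock of rate $a_{i,r}$. Start with all channels idle.
3. When clock $(i,r)$ rings at date $t$, start $M_i$ on channel $r$ if that channel is idle and $\rho_{r-1}(t)\ge\theta_{i,r}$. Otherwise ignore the ring.

**Analysis of the performance ratio.** We have $\sum_ra_{i,r}\le f_i/8$, which proves the claim on the broadcast cost. The claim on the response time is Lemma 9 below. □

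**Lemma 7 (Loads)** *On every channel $r$,*
$$\sum_{i\text{ heavy}}\ell_if_i\le r,\qquad\sum_{i\text{ heavy}}a_{i,r}\ell_i\le\frac1{32},\qquad\sum_{i\text{ light}}a_{i,r}\ell_i\le\frac3{16}.$$

**Proof.** We claim that for every integer $d\ge0$,
$$\sum_{i:\,d_i\le d}\ell_if_i\le d+1.\tag{4}$$
Write $f_i=\sum_qx_{i,q}$. The indices $q\le d$ contribute at most $d$. If $q>d\ge d_i$, then $F_{C-q}(\ell_i)>2\cdot4^{q-d-1}V$. As the toll is at most $V$, such an index $q$ contributes at most $4^{d+1-q}/2$. These contributions sum to less than 1, which proves (4).

The first inequality is (4) with $d=r-1$. The second follows because $r2^{-r}\le1/2$. For the third, summation by parts gives
$$\sum_{i:\,d_i\ge r}\frac{\ell_if_i}{d_i^2}\le\sum_{d\ge r}\Big(\frac1{d^2}-\frac1{(d+1)^2}\Big)(d+1)\le\sum_{d\ge r}\frac3{d(d+1)}=\frac3r.\qquad\square$$

Let $\mathcal F_r$ be generated by the entire histories of the clocks of channels $1,\dots,r$. It determines the schedule on those channels. Fix a date $t$, and omit it from $R_r(t)$ and $\rho_r(t)$.

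If $M_i$ is in progress on channel $r$ at date $t$, then clock $(i,r)$ rang during the last $\ell_i$ units of time. Given $\mathcal F_{r-1}$, this has probability at most $a_{i,r}\ell_i$. By Lemma 7, the channel is therefore busy with conditional probability at most $1/4$, and
$$\Pr\{\rho_r>0\}\le4^{-r}.\tag{5}$$

**Lemma 8 (Blocking)** *The quantities $P_r=E[F_{C-r}(\rho_r)]$ satisfy $\sum_{r=0}^CP_r\le2V$.*

**Proof.** Lemma 1 gives $P_0\le V$. Let $r\ge1$, condition on $\mathcal F_{r-1}$, and write $k=C-r$, $s=\rho_{r-1}$ and $\sigma_i=\sigma_{i,k}$.

If channel $r$ is idle, then $\rho_r=0$. If it carries $M_i$, then $\rho_r\le\min(s,\ell_i)$. So the light messages contribute at most $\frac3{16}\cdot2V$ to the conditional expectation of $F_k(\rho_r)$, and nothing if $s=0$.

A heavy message $M_i$ can be in progress only if $s\ge\sigma_i$. Indeed, $\rho_{r-1}$ was at least $\sigma_i+\ell_i$ when that broadcast started, and it decreases at speed at most 1. So the heavy messages contribute at most
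$$\sum_{i\text{ heavy},\ \sigma_i\le s}a_{i,r}\,\ell_i\,F_k(\min(s,\ell_i)).$$
By Lemma 7, this is at most $F_k(s)/32$. Since $a_{i,r}\ell_iF_k(\ell_i)\le p_i\sigma_i/16$, it is also at most $\frac1{16}\sum_ip_i\min(s,\sigma_i)$. It is thus at most $F_{k+1}(s)/8$.

Using (5), we get $P_r\le\frac18P_{r-1}+\frac38\,4^{1-r}V$. Summing over $r$ yields $\frac78\sum_rP_r\le\frac32V$. □

**Lemma 9 (Response time)** $\ \sum_ip_iE[\mathrm{wait}_i(t)]\le790V$.

**Proof.** Put $W_i=\mathrm{wait}_i(t)$ and $\Delta_{i,r}=\min(W_i,\rho_{r-1})-\min(W_i,\rho_r)$. Then
$$W_i\le\rho_C+\sum_{r=1}^C\Delta_{i,r},\qquad E[\rho_C]=P_C.\tag{6}$$

Let $Y_{i,r}$ be the time from date $t+R_r$ to the next ring of clock $(i,r)$ that finds channel $r$ idle. Condition on $\mathcal F_{r-1}$. The idle time in that period is exponential with mean $1/a_{i,r}$. During this idle time, another clock $(j,r)$ rings $a_{j,r}/a_{i,r}$ times on average, and each such ring adds at most $\ell_j$. By Lemma 7,
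$$E[Y_{i,r}\mid\mathcal F_{r-1}]\le\frac5{4a_{i,r}}.\tag{7}$$
Moreover,
$$\Delta_{i,r}\le\min\big(\rho_{r-1},\ W_i,\ \theta_{i,r}+Y_{i,r}\big).\tag{8}$$
Only the last term needs an argument. If $\Delta_{i,r}>0$, then $\min(W_i,\rho_r)=R_r$. Now either $\rho_{r-1}<R_r+Y_{i,r}+\theta_{i,r}$, or the ring that ends $Y_{i,r}$ passes the threshold test and $W_i\le R_r+Y_{i,r}$. Both cases give (8).

*Heavy messages.* Fix $r$, and define $k,s,\sigma_i$ as in Lemma 8. A heavy message has $\ell_i\le r/f_i$ by Lemma 7. By (7), (8) and Jensen's inequality,
$$E[\Delta_{i,r}\mid\mathcal F_{r-1}]\le21\min(s,\sigma_i)+\frac{r+20\cdot2^r}{f_i}.$$
We claim that
$$\sum_{i\text{ heavy}}p_i\min(s,\sigma_i)\le F_{k+1}(s)+rV.\tag{9}$$
This is clear unless $F_{k+1}(s)=F_k(s)/4$. In that case, a message with $\ell_i>s$ satisfies $p_is\le rp_i/f_i$, and a message with $\ell_i\le s$ satisfies
$$p_i\sigma_i=\sqrt{\frac{p_i}{f_i}\cdot\ell_if_iF_k(\ell_i)}\le\frac{rp_i}{f_i}+\frac{\ell_if_i}{r}\cdot\frac{F_k(s)}4.$$
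Summing, and using Lemma 7 and $\sum_ip_i/f_i\le V$, proves (9).

As $\Delta_{i,r}=0$ when $s=0$, inequality (5) gives
$$\sum_r\sum_{i\text{ heavy}}p_iE[\Delta_{i,r}]\le21\sum_{r=1}^CP_{r-1}+V\sum_{r\ge1}4^{1-r}(22r+20\cdot2^r)\le21\sum_{r=1}^CP_{r-1}+120V.\tag{10}$$

*Light messages.* Fix $i$, and write $d=d_i$ and $f=f_i$. We show that for $r\le d$,
$$E[\min(W_i,Y_{i,r})\mid\mathcal F_{r-1}]\le(364+80r)/f.\tag{11}$$
By (7), the conditional mean of $Y_{i,r}$ is at most $20d^2/(rf)$. This suffices if $r\ge d/2$.

Suppose $r<d/2$, and consider a channel $q$ with $d/2\le q\le d$. Its rate $a=a_{i,q}$ is at least $f/(32d)$. For $y>0$, let $J$ be the idle time that channel $q$ would have in $[t,t+y]$ if clock $(i,q)$ were switched off at date $t$. The modified channel is still busy with conditional probability at most $1/4$ at each date, so $E[J\mid\mathcal F_{q-1}]\ge3y/4$.

The first ring of clock $(i,q)$ in that idle time starts $M_i$. Hence, given $\mathcal F_{q-1}$, the probability that $M_i$ does not start on channel $q$ during $[t,t+y]$ is
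$$E[e^{-aJ}\mid\mathcal F_{q-1}]\le1-\tfrac34(1-e^{-ay})\le\exp\big(-\tfrac49\min(1,ay)\big),$$
where the first inequality uses convexity on $[0,y]$. There are at least $d/2$ such channels $q$, all larger than $r$. Conditioning on them in turn,
$$\Pr\{W_i>y\mid\mathcal F_r\}\le e^{-fy/144}+e^{-2d/9}.$$
Since $Y_{i,r}$ is $\mathcal F_r$-measurable, we may integrate over $0<y<Y_{i,r}$:
$$E[\min(W_i,Y_{i,r})\mid\mathcal F_r]\le144/f+Y_{i,r}\,e^{-2d/9}.$$
Now (11) follows from $d^2e^{-2d/9}\le11$.

By (5), (8) and (11),
$$\sum_r\sum_{i\text{ light}}p_iE[\Delta_{i,r}]\le V\sum_{r\ge1}4^{1-r}(364+80r)\le628V.$$
Together with (6), (10) and Lemma 8, the total is at most $42V+120V+628V=790V$. □

### 4.2 The channels must be coordinated

The natural way to extend the algorithm of [4] would be to run it on each channel separately, with frequencies chosen for that channel. This cannot give a constant ratio.

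Call a random schedule *uncoordinated* if its channels are independent and the law of each is invariant under time shifts. This covers memoryless algorithms in steady state, and also arbitrary periodic programs with independent uniform offsets.

**Theorem 10 (Independent channels)** *Let $L\ge1$. Take three messages with lengths $1,L,L^3$, popularities proportional to $1,L^{-1},L^{-7/2}$, and no broadcast costs. Then $\mathrm{OPT}_2=O(1)$, but every uncoordinated schedule on two channels has mean response time $\Omega(L^{1/8})$.*

**Proof.** We have $\lambda\asymp1$ and $F_1(1)\le1$. Also
$$F_1(L)\le\sqrt{p_1}+(p_2+p_3)L\lesssim1,\qquad F_1(L^3)\le\sqrt{p_1}+\sqrt{p_2}\,L+p_3L^3\lesssim\sqrt L.$$
Since $p_3\ell_3\le L^{-1/2}$, we get $N_2\lesssim1$. Lemma 1 and Corollary 6 give $\mathrm{OPT}_2\lesssim1$.

Now take an uncoordinated schedule with mean response time $g$. Let $u_i$ and $v_i$ be the probabilities that $M_i$ is in progress on channels 1 and 2. By stationarity, its starts on these channels have intensities $u_i/\ell_i$ and $v_i/\ell_i$, and a broadcast in progress has a uniformly distributed remaining length.

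Starts of intensity $\varphi$ miss an interval of length $y$ with probability at least $1-\varphi y$. The mean wait for such a start is thus at least $1/(2\varphi)$. Therefore
$$u_2+v_2\gtrsim1/g,\qquad u_3+v_3\gtrsim1/(g\sqrt L).$$
By symmetry, assume $u_3\gtrsim1/(g\sqrt L)$.

With probability at least $u_3/2$, channel 1 starts nothing for a time $L^3/2$. Independently, with probability at least $1/2$, channel 2 does not start $M_2$ for a time $L/(2v_2)$. The requests for $M_2$ give $g\gtrsim u_3\min(L^2,1/v_2)$. So either $g\gtrsim L^{3/4}$ and we are done, or $v_2\gtrsim1/(g^2\sqrt L)$.

With probability at least $(u_2+u_3)v_2/4$, neither channel starts anything for a time $L/2$. Hence $g\gtrsim L(u_2+u_3)v_2$. If $u_2\ge v_2$, then $u_2\gtrsim1/g$, and we obtain $g^4\gtrsim\sqrt L$. Otherwise $v_2\gtrsim1/g$, and we obtain $g^3\gtrsim\sqrt L$. □

## 5 On the value of one more channel

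### 5.1 Laws that hold for all instances

The ratio $\mathrm{OPT}_C/\mathrm{OPT}_{C+1}$ is unbounded [4]. However, it can be large only if the preceding ratio is large too.

**Theorem 11 (Diminishing returns)** *For every instance and every $C\ge2$,*
$$\frac{\mathrm{OPT}_C}{\mathrm{OPT}_{C+1}}\ \lesssim\ \frac{\mathrm{OPT}_{C-1}}{\mathrm{OPT}_C}.$$

**Proof.** Let $x$ attain $\Lambda_{C+1}$, and let $h\ge2$. Put
$$x'_{i,1}=(x_{i,1}+x_{i,2})/h,\qquad x'_{i,r}=x_{i,r+1}/h\quad(2\le r\le C).$$
This point is feasible for $\Lambda_C$. The first sum of the objective grows by a factor at most $h$. The toll terms with $r\ge2$ are those of $x$ divided by $h$. The term $r=1$ is at most $2F_{C-1}(\infty)/h$. By Lemma 1,
$$\Lambda_C\le h\,\Lambda_{C+1}+2\Lambda_{C-1}/h.$$
Apply Corollary 6 and take $h=2\sqrt{\mathrm{OPT}_{C-1}/\mathrm{OPT}_{C+1}}$. □

For the rest of the section, put $w_i=\sqrt{p_i\ell_i}$ and $w=\sum_iw_i$. The Cauchy–Schwarz inequality gives $w^2\le2\lambda$, with equality when there are no broadcast costs. By Lemma 1 and Corollary 6,
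$$g_C\asymp1+N_C/\lambda,\qquad\text{where }N_C=\sum_iw_i\sqrt{F_{C-1}(\ell_i)}.\tag{12}$$

**Theorem 12 (Root laws)** *For every instance and every $C\ge1$,*
$$g_{C+1}\lesssim\sqrt{g_C}\qquad\text{and}\qquad g_C\lesssim g_1^{1/(2^C-1)}.$$

**Proof.** We have $N_{C+1}\le w\sqrt{F_C(\infty)}\le\sqrt{2\lambda N_C}$, which gives the first claim.

For the second, let $\beta_k=1/(2^{k+1}-1)$. We prove
$$N_C/w^2\le(N_1/w^2)^{\beta_{C-1}},$$
which suffices by (12) and $w^2\le2\lambda$. This inequality is invariant under scaling of the lengths, so assume $w=1$. Then $p_i=w_i^2/\ell_i\le w_i/\ell_i$.

We claim that $F_k(s)\le s^{\beta_k}$. This holds for $k=0$, and if it holds for $k$, then
$$F_{k+1}(s)\le\sum_iw_i\min\big(s/\ell_i,\ \ell_i^{\beta_k/2}\big)\le s^{\beta_k/(2+\beta_k)}=s^{\beta_{k+1}}.$$
By concavity, $N_C\le\sum_iw_i(\sqrt{\ell_i})^{\beta_{C-1}}\le N_1^{\beta_{C-1}}$. □

### 5.2 Instances with prescribed gaps

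From two channels on, the square-root law is the only restriction.

**Theorem 13 (All profiles occur)** *Let $n\ge2$, and let $G_2,\dots,G_n\ge1$ satisfy $G_{k+1}\le\sqrt{G_k}$ for $2\le k<n$. There is an instance with $n+1$ messages and no broadcast costs such that, up to factors depending only on $n$,*
$$g_1\asymp G_2^4/G_n,\qquad g_k\asymp G_k\quad(2\le k\le n),\qquad g_k\asymp1\quad(k>n).$$

**Proof.** In this proof, implicit constants may depend on $n$.

*Construction.* Put $H_k=G_{k+1}^2$ for $1\le k<n$. Extend the sequence by $H_n=G_n$, $H_0=H_1^2$ and $H_{-1}=H_0^2$. Then $1\le H_k^2\le H_{k-1}$ for $0\le k\le n$. The messages $M_0,\dots,M_n$ are given by
$$\ell_k=H_0^2/H_{k-1},\qquad p_k\ \text{proportional to}\ H_k^2/H_0^2.$$
The lengths are non-decreasing, $\ell_0=1$, and the normalizing sum lies in $[1,n+1]$. Also $w_k^2\asymp H_k^2/H_{k-1}\le1$ and $w_n\asymp1$, so $\lambda\asymp1$.

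*Analysis.* First,
$$F_k(\ell_j)\lesssim1\qquad\text{for }k\ge j.\tag{13}$$
It is enough to treat $k=j$. The case $j=0$ is clear, and by induction
$$F_j(\ell_j)\le\sum_{i<j}w_i\sqrt{F_{j-1}(\ell_i)}+\sum_{i\ge j}p_i\ell_i\lesssim1.$$

Next, starting from $F_0(\ell_1)=H_0$, we prove by induction that
$$F_k(\ell_{k+1})\asymp F_k(\ell_n)\asymp H_k\qquad\text{for }1\le k<n.\tag{14}$$
The induction hypothesis gives $F_{k-1}(\ell_k)\asymp H_{k-1}$, and hence $p_k\sigma_{k,k-1}=w_k\sqrt{F_{k-1}(\ell_k)}\asymp H_k$.

We also have $p_k\ell_{k+1}\asymp H_k$ and $F_{k-1}(\ell_{k+1})/4\gtrsim H_{k-1}\ge H_k$. So $F_k(\ell_{k+1})\gtrsim H_k$.

In the sum that bounds $F_k(\ell_n)$ from above, the terms $i<k$ are $O(1)$ by (13), and the term $i=k$ is $O(H_k)$. A term $i>k$ is at most $p_i\ell_n\le H_i^2\le H_k$. This proves (14).

Since $M_n$ is a longest message and $w_n\asymp w\asymp1$, we have $N_k\asymp\sqrt{F_{k-1}(\ell_n)}$. Thus $N_1\asymp\sqrt{\ell_n}=G_2^4/G_n$. By (14), $N_k\asymp G_k$ for $2\le k\le n$, and by (13), $N_k\lesssim1$ for $k>n$. We conclude by (12). □

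**Example** ▷ Take $G_k=G^{2^{n-k}}$ and let $G\to\infty$. Then $g_n\asymp G$ and $g_1\asymp G^{2^n-1}$, so the second exponent in Theorem 12 is optimal. For $n=2$, the lengths are $1,G^4,G^6$, and the optimal costs on one, two and three channels are of order $G^3$, $G$ and $1$. For $n\ge3$, the optimal costs on $n-1$, $n$ and $n+1$ channels are of order $G^2$, $G$ and $1$. Both ratios in Theorem 11 are then of order $G$. ◁

## Appendix: The single channel gap resolved

On one channel, we can say exactly how far the inequality $\mathrm{OPT}_1\le3\,\mathrm{LB}_{1/3}$ of [4] can be improved.

**Theorem 14** *For $0<\alpha<1$, the supremum of $\mathrm{OPT}_1/\mathrm{LB}_\alpha$ over all instances is*
$$\gamma(\alpha)=\begin{cases}1/\sqrt{\alpha(1-\alpha)}&\text{if }\alpha\le1/2,\\ 1/(1-\alpha)&\text{if }\alpha\ge1/2.\end{cases}$$
*In particular $\mathrm{OPT}_1\le2\,\mathrm{LB}_{1/2}$. The constant 2 cannot be lowered, even if $\alpha$ is chosen separately for each instance.*

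**Proof.** *Construction of the schedule.* Let $f$ satisfy $\delta=1-\sum_i\ell_if_i\ge0$. We show that
$$\mathrm{OPT}_1\le\sum_i\Big(\frac{p_i}{2f_i}+\frac{\ell_i^2f_i}2+c_if_i\Big).\tag{15}$$
We order the broadcasts by virtual dates, as in the fair-queueing heuristic of [8], and use independent random phases.

Give $M_i$ a ticket at each position $(j+\phi_i)/f_i$, $j\ge0$, where the $\phi_i$ are independent and uniform on $[0,1)$. Almost surely all positions are distinct. The ticket at position $v$ is broadcast at date $\delta v$ plus the total length of the messages holding earlier tickets. This is a valid schedule, and that date differs from $v$ by at most $\sum_i\ell_i$.

*Analysis.* The time between two given consecutive broadcasts of $M_i$ is
$$X=\delta/f_i+\ell_i+\sum_{j\ne i}\ell_jK_j,$$
where $K_j$ counts the tickets of $M_j$ between them. Given $\phi_i$, the $K_j$ are independent. Each is supported on two consecutive non-negative integers and has mean $f_j/f_i$, so its variance is at most $f_j/f_i$. Hence
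$$E[X]=\frac1{f_i},\qquad E[X^2]\le\frac1{f_i^2}+\frac1{f_i}\sum_j\ell_j^2f_j.$$
These intervals have bounded lengths, and $f_iT+O(1)$ of them lie in $(0,T)$. Since $\sum_ip_i=1$, Lemma 2 gives (15).

Let $f$ attain $\mathrm{LB}_\alpha$. If $\alpha\ge1/2$, apply (15) to $f$. If $\alpha\le1/2$, apply it to $f\sqrt{\alpha/(1-\alpha)}$. In both cases, a term-by-term comparison gives $\mathrm{OPT}_1\le\gamma(\alpha)\mathrm{LB}_\alpha$.

*Tightness.* Both examples have zero broadcast costs. For $m$ equally popular messages of unit length, $\mathrm{OPT}_1=m/2$ and $\mathrm{LB}_\alpha\le((1-\alpha)m+\alpha)/2$. Letting $m\to\infty$ settles the case $\alpha\ge1/2$.

Now take two messages with $\ell_1=\varepsilon^2$, $\ell_2=1$, $p_2=\varepsilon^2$ and $p_1=1-\varepsilon^2$. Suppose that $M_2$ starts $j$ times in $(0,T)$. At least $j-1$ of these broadcasts lie in the interval, and $M_1$ cannot start during any of them. So
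$$D((0,T))\ge p_1(j-1)+\frac{p_2T^2}{j+1}\ge2T\sqrt{p_1p_2}-2,$$
and $\mathrm{OPT}_1\ge\varepsilon\sqrt{1-\varepsilon^2}$.

For small $\varepsilon$, the frequencies $f_1=1/(2\varepsilon^2)$ and $f_2=\varepsilon\sqrt{(1-\alpha)/\alpha}$ are feasible. They give $\mathrm{LB}_\alpha\le\varepsilon\sqrt{\alpha(1-\alpha)}+\varepsilon^2$, which settles the case $\alpha\le1/2$. With $f_2=\varepsilon$ instead, we get $\mathrm{LB}_\alpha\le\varepsilon/2+\varepsilon^2$ for all $\alpha$ at once. This proves the last statement. □
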